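# On the uniform value and uniform equilibria in finite stochastic games with the CES aggregator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic games with finitely many states and actions and publicly observed play. Each player has a recursive utility built from positive per-period utilities, a *CES* aggregator and a quasi-arithmetic certainty equivalent. The function inducing the certainty equivalent is assumed to have a continuous positive derivative, so the entropic and Epstein–Zin models are included. We prove that every two-player zero-sum game of this kind has a uniform value: each player has one strategy that is nearly optimal for all discount factors close to one. For any number of players, we reduce the existence of a uniform equilibrium payoff to the same question for one game with time additive expected utilities. By Vieille's theorem, every two-player game therefore has such a payoff. With a mediator who observes the play, a uniform correlated equilibrium payoff exists for any number of players.

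## 1. Introduction

Recursive utilities are used in economics because they distinguish attitudes to risk from attitudes to intertemporal substitution [8, 13, 26]. A standard specification combines the *CES* aggregator with a quasi-arithmetic certainty equivalent:

$$W_\beta(x,y)=\big[(1-\beta)x^p+\beta y^p\big]^{1/p},\qquad M(Y)=U^{-1}\big(\mathbb E\,U(Y)\big).\tag{1}$$

A power function $U$ gives the Epstein–Zin preferences. The function $U(y)=-e^{ry}$, $r<0$, gives the entropic certainty equivalent.

For a fixed discount factor $\beta$, much is known about these models [15, 17, 21]. Our starting point is the paper of Jaśkiewicz and Nowak [11] on Borel Markov decision processes with the *CES* aggregator and the entropic certainty equivalent. They prove uniqueness of solutions to the Bellman and Koopmans equations and, under continuity-compactness conditions, obtain an optimal stationary policy. This policy depends on $\beta$, and their estimates degenerate as $\beta\to1$.

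We ask whether a patient agent can act well without knowing $\beta$, even when facing other agents. For time additive expected utility, this question led to the main theorems on finite stochastic games. Blackwell [6] answered it for one player. Mertens and Neyman [16], building on Bewley and Kohlberg [5], proved that zero-sum games have a uniform value. Vieille [24] obtained uniform equilibrium payoffs for two players, and Solan and Vieille [23] obtained correlated ones for any number of players.

In this paper we prove counterparts of the last three theorems for the preferences (1). We assume finite state and action sets, publicly observed play, positive per-period utilities, and that $U$ has a continuous positive derivative.

- Every two-player zero-sum game has a uniform value, which is determined by a contraction mapping (Theorem 1).
- For any number of players, a uniform equilibrium payoff exists if it exists in one associated classical game (Theorem 2). Hence it exists in all two-player games and all three-player absorbing games (Theorem 3).
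- If a mediator who observes the play is available, a uniform correlated equilibrium payoff exists for any number of players (Theorem 4).

These results do not follow from a change of utility scale. Recursive utility depends on when uncertainty is resolved, so it is not determined by the distribution of the payoff stream. Its Koopmans equation is not assumed to have a unique solution. Moreover, a nonlinear change of payoffs destroys the indifferences on which an equilibrium rests. The recursive structure also matters: for the non-recursive criterion built from the same function $U$, Theorem 1 fails with three states and one active player (Example 2).

The proofs have three main steps. First, a fixed point argument produces a classical game with the correct min-max values. Second, we put a slowly rising ceiling on the counter of Mertens and Neyman. This controls payoffs on all long time intervals, which we show is enough to bound every solution to the Koopmans equation. Third, we make certain states absorbing and show that uniform approximate equilibria of the resulting classical game must reach them with high probability.

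Several ideas are borrowed. The counter comes from [16] and its use for min-max values from [18]. The states that we make absorbing are a variant of the solvable sets in [24]. The mediator follows the construction in [23], and deviators are identified by the method of Alon et al. [2].

The closest work on patient recursive preferences known to us concerns exogenous consumption processes [1] and repeated games [12]. Stochastic games with recursive preferences and a fixed discount factor are studied in [3]. Bolte et al. [7] use o-minimality to obtain limits of values for definable operators. Our function $U$ need not be definable. Games with an expected Borel payoff have a value [14], and two-player games with shift-invariant payoffs have $\epsilon$-equilibria [9]. Those results concern a single criterion and give no uniformity in $\beta$. The non-recursive approach to risk sensitivity goes back to [10]; see [4] for games and [20] for Blackwell optimality. For a limit to the robustness of the Mertens–Neyman theorem under linear evaluations, see [19].

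Section 2 collects notation and two lemmas. Section 3 describes the model, and Section 4 states the results. Section 5 contains an application, Section 6 discusses the assumptions, and Section 7 concludes. The main proofs are in the Appendix (Section 8).

## 2. Preliminaries

There are $N\ge2$ players, a finite state set $S$, finite action sets $A_i$, and a transition probability $q$ from $S\times A$ to $S$, where $A=\prod_iA_i$. A Markov decision process is the case in which all players but one have a single action.

Let $X=\prod_i\Delta(A_i)$ be the set of profiles of independent mixed actions. Functions on $A$ are extended to $X$ multilinearly. We put $qz(s,x)=\sum_{s'}q(s'|s,x)z(s')$, and $\|\cdot\|$ denotes the maximum norm.

The history $h_t=(s_1,a_1,\dots,s_t)$ is observed by all players. A strategy assigns a mixed action to each history. For a strategy profile $\sigma$ we write $x_t=\sigma(h_t)$. Stopping times refer to the filtration generated by $(h_t)$. A function $\ell:\mathbb N\to[0,\infty)$ is called *sublinear* if it is non-decreasing and $\ell(n)/n\to0$.

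Fix a player $i$ and a function $g:S\times A\to[0,1]$. For $\lambda\in(0,1)$, the discounted min-max value is the unique solution to

$$z_\lambda(s)=\min_{x_{-i}}\max_{a_i}\big[\lambda g(s,a_i,x_{-i})+(1-\lambda)\,qz_\lambda(s,a_i,x_{-i})\big].\tag{2}$$

The function $\lambda\mapsto z_\lambda$ is bounded and semialgebraic, so it has a convergent Puiseux expansion at zero. See [5] for $N=2$ and [18] for general $N$. This gives the following fact.

**Lemma 1.** *The limit $\mathrm{Val}_i(g):=\lim_{\lambda\to0}z_\lambda$ exists. There is $\alpha\in(0,1)$ such that $\|dz_\lambda/d\lambda\|\le\lambda^{\alpha-1}$ for all sufficiently small $\lambda$.*

By (2), the operator $\mathrm{Val}_i$ is non-expansive. The next lemma is a version of the theorem of [2]. Its short proof is recalled in Appendix D.

**Lemma 2.** *Fix an initial state, a profile $\sigma$ and a stopping time $\tau$ with $\mathbb P_\sigma(\tau<\infty)\le\delta$. One can assign a player $j(h_\tau)$ to each stopped history so that, for every player $i$ and strategy $\sigma_i'$,*

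$$\mathbb P_{\sigma_i',\sigma_{-i}}\big(\tau<\infty,\ j(h_\tau)\ne i\big)\le2N^2\sqrt\delta .$$

## 3. The model and recursive utility

A *game with recursive utilities*, denoted by $\Gamma$, consists of the finite objects above and the following data for each player $i$:

- (i) a per-period utility $u_i:S\times A\to[b_0,b_1]$, where $0<b_0<b_1$;
- (ii) a *CES* aggregator with exponent $p_i\ne0$;
- (iii) a function $U_i:[b_0,b_1]\to\mathbb R$ with a continuous, strictly positive derivative.

These assumptions hold in all our theorems. We omit the index $i$ when one player is considered, and write $u_t=u(s_t,a_t)$.

Fix a profile $\sigma$ and $\beta\in(0,1)$. A *utility process* is a sequence of functions $V_t(h_t)\in[b_0,b_1]$ that satisfies the Koopmans equation

$$V_t=M\Big(W_\beta\big(u_t,\,M(V_{t+1}\mid h_t,a_t)\big)\,\Big|\,h_t\Big).\tag{3}$$

The lifetime utility is $V_1$. For a pure policy the outer certainty equivalent disappears, and (3) becomes the recursion in [11].

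The right-hand side of (3) is monotone and continuous under pointwise limits. Iterating it from the constant $b_1$ therefore produces a utility process. We do not assume uniqueness. **Every inequality for $V_1$ below is asserted for all utility processes.**

**Normalisation.** We measure the utility of player $i$ in the increasing scale

$$\varphi_i(y)=\frac{y^{p_i}-b_0^{p_i}}{b_1^{p_i}-b_0^{p_i}},$$

and keep the letters $u_i$, $V$ and $U_i$ for the transformed objects. An increasing affine change of $U_i$ gives $U_i(0)=0$ and $U_i(1)=1$. Now $u_t,V_t\in[0,1]$, and (3) reads

$$U(V_t)=\mathbb E\big[U\big((1-\beta)u_t+\beta\widehat V_t\big)\mid h_t\big],\qquad U(\widehat V_t)=\mathbb E\big[U(V_{t+1})\mid h_t,a_t\big].\tag{4}$$

Extend each $U_i$ to a $C^1$ function on $\mathbb R$ that is affine outside $[0,1]$. Fix constants with $0<\theta\le U_i'\le\Theta$ for all $i$. Then $\theta\le1\le\Theta$.

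We call the game *classical* if every normalised $U_i$ is the identity. In that case $V_1$ is the expected discounted payoff.

**Definition 1.** Let $N=2$, and let player 2 minimise the utility of player 1. A function $v:S\to[0,1]$ is the *uniform value* if for every $\epsilon>0$ there are strategies $\sigma_1^*,\sigma_2^*$ and $\beta_0<1$ such that, for all $\beta\in[\beta_0,1)$ and all $s_1,\sigma_1,\sigma_2$,

$$V_1\ge v(s_1)-\epsilon\ \text{ under }(\sigma_1^*,\sigma_2),\qquad V_1\le v(s_1)+\epsilon\ \text{ under }(\sigma_1,\sigma_2^*).$$

**Definition 2.** A vector $w\in[0,1]^N$ is a *uniform equilibrium payoff* at $s_1$ if for every $\epsilon>0$ there are a profile $\sigma$ and $\beta_0<1$ with the following property. For all $\beta\in[\beta_0,1)$, $i$ and $\sigma_i'$, the lifetime utility of player $i$ is at least $w_i-\epsilon$ under $\sigma$ and at most $w_i+\epsilon$ under $(\sigma_i',\sigma_{-i})$.

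Each inequality involves one player only, so the players may have different discount factors.

A *mediator* draws an action profile at each stage, with a distribution that depends on the public history. Each player privately learns his own component before acting. The whole recommendation is then published together with the actions, and is included in $a_t$ in (4). If Definition 2 holds with a mediator, who may depend on $\epsilon$, we call $w$ a *uniform correlated equilibrium payoff*.

## 4. Main results

### 4.1. The uniform value

For $v:S\to[0,1]$ put

$$g_i^v(s,a)=U_i(v(s))+\theta\big(u_i(s,a)-v(s)\big).$$

**Proposition 1.** *For each player $i$ there is a unique $v_i:S\to[0,1]$ such that*

$$U_i\circ v_i=\mathrm{Val}_i(g_i^{v_i}).\tag{5}$$

**Proof.** The function $z\mapsto z-\theta U_i^{-1}(z)$ has derivative in $[0,1-\theta/\Theta]$ and maps $[0,1]$ onto $[0,1-\theta]$. Hence $g_i^v$ takes values in $[0,1]$. In the variable $z=U_i\circ v$, the right-hand side of (5) is a contraction of $[0,1]^S$ with modulus $1-\theta/\Theta$. $\Box$

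From now on, $z_i=U_i\circ v_i$ and $g_i=g_i^{v_i}$.

**Theorem 1.** *Let $N=2$, and let $u,U,v$ refer to player 1.*

*(a) The function $v$ from (5) is the uniform value.*

*(b) For each $\beta$, let $w_\beta:S\to[0,1]$ be any solution to the Shapley equation*

$$U(w_\beta(s))=\max_{x_1}\min_{x_2}\sum_{a}x(a)\,U\Big((1-\beta)u(s,a)+\beta U^{-1}\big(q(U\circ w_\beta)(s,a)\big)\Big).$$

*Then $w_\beta\to v$ as $\beta\to1$.*

*(c) The function $U\circ v$ is the value of the game with payoff $\mathbb E\,U\big(\liminf_n\frac1n\sum_{t\le n}u_t\big)$. The same holds with $\limsup$.*

In the original units, the average in (c) is the power mean $\big(\frac1n\sum_{t\le n}u_t^p\big)^{1/p}$. Thus $p$ governs fluctuations along a play, while $U$ governs the risk in its long-run outcome. The proof is in Appendix B.

### 4.2. Uniform equilibria

Define

$$\psi_i(s,x)=\max_{a_i}\,qz_i(s,a_i,x_{-i}).$$

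This is what player $i$ can obtain by deviating once and then receiving his min-max value. Letting $\lambda\to0$ in (2), we get

$$z_i(s)\le\psi_i(s,x)\quad\text{for all }(s,x).\tag{6}$$

A state $s$ is *$\epsilon$-stable with payoff* $c\in[0,1]^N$ if there is a profile starting at $s$ under which, almost surely and for all $i$,

$$\frac1n\sum_{t\le n}u_i(s_t,a_t)\to c_i\qquad\text{and}\qquad\psi_i(s_t,x_t)\le U_i(c_i)+\epsilon\ \text{ for all }t.$$

Let $S^*$ be the set of states that are $\epsilon$-stable, with some payoff, for every $\epsilon>0$. For $s\in S^*$, fix a limit point $c(s)$ of such payoffs as $\epsilon\to0$, and put $d_i(s)=U_i(c_i(s))$. By (6), $d_i\ge z_i$ on $S^*$.

Let $\Gamma^*$ be the following classical game. Every $s\in S^*$ is absorbing, with constant payoff $d(s)$. At the other states the transitions are given by $q$ and the payoffs by $(g_i)$.

**Theorem 2.** *Let $N\ge2$. If $\gamma$ is a uniform equilibrium payoff of $\Gamma^*$ at $s_1$, then $(U_i^{-1}(\gamma_i))_i$ is a uniform equilibrium payoff of $\Gamma$ at $s_1$.*

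The proof is in Appendices C and D. A game is called *absorbing* if all states but one are absorbing and have constant payoffs.

**Theorem 3.** *(a) Every two-player game and every three-player absorbing game with recursive utilities has a uniform equilibrium payoff at each state.*

*(b) For each $N$, uniform equilibrium payoffs exist in all $N$-player games with recursive utilities if and only if they exist in all classical $N$-player games.*

**Proof.** Vieille [24] proved the following for finite classical two-player games, and Solan [22] proved it for classical three-player absorbing games. For each initial state there is a vector $\gamma$ such that, for every $\epsilon>0$, some profile satisfies the inequalities of Definition 2 for the expected $n$-stage average payoffs, for all $n\ge n_0(\epsilon)$.

A discounted payoff is a convex combination of these averages, and the weight on $n<n_0$ vanishes as $\beta\to1$. Hence $\gamma$ satisfies Definition 2. Since $\Gamma^*$ is absorbing whenever $\Gamma$ is, Theorem 2 gives (a). It also gives the non-trivial implication in (b). $\Box$

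**Theorem 4.** *For every $N\ge2$, every game with recursive utilities has a uniform correlated equilibrium payoff at each state.*

The proof is in Appendix D.

## 5. An application to the Big Match

**Example 1.** In the initial state, player 1 stops or continues, and player 2 chooses $L$ or $R$. The normalised per-period utility is $0$ after $L$ and $1$ after $R$. If player 1 stops, the game is absorbed, with utility $1$ after $L$ and $0$ after $R$.

Let $v$ solve $v+U(v)=1$, and assign the values $1$ and $0$ to the absorbing states. Consider (2) with payoff $g^v$. Player 2 equalises by choosing $L$ with probability $U(v)$. For small $\lambda$, player 1 equalises by stopping with probability $\theta\lambda/(1-\lambda)$. Both choices give $U(v)$, so (5) holds.

In the original units, the uniform value is therefore the unique solution to

$$\frac{v^p-b_0^p}{b_1^p-b_0^p}+\frac{U(v)-U(b_0)}{U(b_1)-U(b_0)}=1 .$$

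For the preferences in [11], the second term is $(e^{rv}-e^{rb_0})/(e^{rb_1}-e^{rb_0})$. Both substitution and risk aversion affect the limit.

## 6. Comments on the assumptions

**Example 2 (recursivity).** Consider the non-recursive criterion

$$\mathbb E\,U\Big((1-\beta)\sum_t\beta^{t-1}u_t\Big),$$

where $U$ is strictly concave on $[0,1]$. A single agent receives $c=U^{-1}(1/2)$ in each period until he chooses to gamble. The gamble leads to an absorbing state with utility $\xi$, equal to $0$ or $1$ with equal probabilities.

Gambling at stage $t$ yields $f(\beta^t)$, where $f(y)=\mathbb E\,U((1-y)c+y\xi)$. The function $f$ is strictly concave and $f(0)=f(1)=1/2$. As $\beta\to1$, the optimal payoff tends to $\max f>1/2$. The payoff of every fixed policy tends to $1/2$, by dominated convergence. Thus no policy is uniformly $\epsilon$-optimal for small $\epsilon$.

**Example 3 (differentiability).** Let the normalised utilities be i.i.d., equal to $1$ with probability $2/3$ and to $0$ otherwise. Let $U$ be piecewise affine, with slope below $1/2$ twice its slope above $1/2$. For $\beta\ge3/4$, both $\widehat V_t\equiv1/2$ and $\widehat V_t\equiv2/3$ give solutions to (4). Hence Theorem 1, which concerns all utility processes, can fail when $U$ has a kink.

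Finite action sets cannot simply be replaced by compact ones. Discounted values may then diverge even in the classical case [25].

## 7. Concluding remarks

Under our assumptions, separating risk aversion from intertemporal substitution changes the payoffs of patient players but creates no new obstacle to the existence of uniform equilibria. Theorem 3(b) does not settle the classical existence problem for three or more players. It shows that a positive solution would apply to the preferences (1) as well. We make no claim for infinite state spaces or for certainty equivalents that are not quasi-arithmetic.

## 8. Appendix

Appendix A bounds recursive utility in terms of payoffs on time intervals. Appendix B constructs strategies that control these payoffs and proves Theorem 1. Appendix C studies plays that avoid $S^*$. Appendix D proves Theorems 2 and 4.

### 8.1. Appendix A

**Lemma 3.** *Fix a player, $\epsilon\in(0,1)$, $T\in\mathbb N$ and a sublinear function $\ell$. There is $\beta_0<1$, depending only on $\epsilon,T,\ell$ and $U$, with the following property.*

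*Take any initial state and profile, with or without a mediator. Suppose that functions $y_t(h_t)\in[0,1]$, $t\ge T$, and a number $\gamma$ satisfy:*

*(a) $\mathbb E\,U(y_\tau)\ge\gamma$ for every bounded stopping time $\tau\ge T$;*

*(b) with probability at least $1-\epsilon$,*

$$\sum_{t=m}^{m'}(u_t-y_t+\epsilon)\ge-\ell(m')\quad\text{for all }T\le m\le m'.$$

*Then $U(V_1)\ge\gamma-5\Theta\epsilon$ for all $\beta\in[\beta_0,1)$.*

*Symmetrically, the inequalities $\mathbb E\,U(y_\tau)\le\gamma$ in (a) and $\sum_{t=m}^{m'}(u_t-y_t-\epsilon)\le\ell(m')$ in (b) imply $U(V_1)\le\gamma+5\Theta\epsilon$.*

**Proof.** Put $\mu=1-\beta$, $Z_t=U(V_t)$ and $\widehat Z_t=U(\widehat V_t)$. By the mean value theorem,

$$D_t:=U\big(\widehat V_t+\mu(u_t-\widehat V_t)\big)-\widehat Z_t=\mu\,U'(\widetilde V_t)(u_t-\widehat V_t),$$

where $|\widetilde V_t-\widehat V_t|\le\mu$. In particular $|D_t|\le\Theta\mu$. Define

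$$Q_t=Z_t+\sum_{k<t}D_k,\qquad\widehat Q_t=\widehat Z_t+\sum_{k\le t}D_k .$$

By (4), the sequence $Q_1,\widehat Q_1,Q_2,\widehat Q_2,\dots$ is a martingale.

*Step 1: freezing the derivative on blocks.* Let $K=2/(\theta\epsilon^2)$. Choose integers $J=J(\mu)\to\infty$ so slowly that

$$J\mu\big(\ell(\lceil2K/\mu\rceil)+1\big)\to0\quad\text{as }\mu\to0.$$

Put $L=\lceil K/(J\mu)\rceil$ and $n=T+JL$. Then $\mu L\to0$ and $\mu(n-T)\ge K$. Also $\mu n\le2K$ for small $\mu$. All $o(1)$ terms below are bounded in terms of $\mu,\epsilon,T,\ell,U$ only.

Divide $\{T,\dots,n-1\}$ into $J$ blocks of length $L$. Let $\underline t$ be the first stage of the block containing $t$. By orthogonality of martingale increments,

$$\sum_{t=T}^{n-1}\mathbb E(Q_t-Q_{\underline t})^2\le L\,\mathbb E(Q_n-Q_T)^2\le L(1+2\Theta K)^2.$$

The same bound holds with $\widehat Q_t$ in place of $Q_t$. The sum of $|D_k|$ over a block is at most $\Theta\mu L$. Hence

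$$\mu\sum_{t=T}^{n-1}\mathbb E\big[(Z_t-Z_{\underline t})^2+(\widehat Z_t-Z_{\underline t})^2\big]=o(1).\tag{7}$$

Next,

$$\big|D_t/\mu-U'(V_{\underline t})(u_t-V_t)\big|\le|U'(\widetilde V_t)-U'(V_{\underline t})|+\Theta|\widehat V_t-V_t|.$$

The function $U'$ is bounded and uniformly continuous, and $U^{-1}$ is Lipschitz. So for every $\zeta>0$ there is a constant $C_\zeta$ such that the right-hand side is at most

$$\zeta+C_\zeta\big[\mu^2+(Z_t-Z_{\underline t})^2+(\widehat Z_t-Z_{\underline t})^2\big].$$

With (7), this gives

$$\mathbb E\sum_{t=T}^{n-1}\big|D_t-\mu U'(V_{\underline t})(u_t-V_t)\big|=o(1).\tag{8}$$

*Step 2: stopping.* Let $\tau$ be the first $t\ge T$ at which one of the following occurs:

- $V_t\ge y_t-2\epsilon$;
- an inequality in (b) with $m'=t-1$ fails;
- $t=n$.

For $T\le t<\tau$ we have $u_t-V_t\ge(u_t-y_t+\epsilon)+\epsilon$. In each block, the sum of $u_t-y_t+\epsilon$ over $t<\tau$ is at least $-\ell(n)-1$. The factor $U'(V_{\underline t})\in[\theta,\Theta]$ is constant on each block. Therefore

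$$\mu\sum_{t=T}^{\tau-1}U'(V_{\underline t})(u_t-V_t)\ge\mu\theta\epsilon(\tau-T)-\mu\Theta J(\ell(n)+1).$$

Optional stopping and (8) yield

$$Z_1\ge\mathbb EZ_\tau+\mu\theta\epsilon\,\mathbb E(\tau-T)-o(1).\tag{9}$$

Since $0\le Z_t\le1$, it follows that $\mathbb P(\tau=n)\le(1+o(1))/(\theta\epsilon K)\le\epsilon$ for small $\mu$. Thus $V_\tau\ge y_\tau-2\epsilon$ with probability at least $1-2\epsilon$. By (a) and (9),

$$Z_1\ge\gamma-2\epsilon-2\Theta\epsilon-o(1).$$

This proves the first assertion. For the second, replace $u,V,y$ and $U(\cdot)$ by $1-u,1-V,1-y$ and $1-U(1-\cdot)$. $\Box$

### 8.2. Appendix B

Fix a player and omit his index. Let $z_\lambda$ solve (2) for his function $g$, so that $z_\lambda\to z$. Write $g_t=g(s_t,a_t)$.

**Lemma 4.** *Let $\epsilon\in(0,1)$. There are a sublinear function $\ell$ and functions $\lambda_t(h_t)\in(0,1)$ and $Y_t(h_t)$ such that*

$$\lambda_t+\|z_{\lambda_t}-z\|\le\epsilon,\qquad|Y_t-z(s_t)|\le\epsilon,$$

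*and the following holds. If a profile satisfies*

$$\lambda_tg(s_t,x_t)+(1-\lambda_t)\,qz_{\lambda_t}(s_t,x_t)\ge z_{\lambda_t}(s_t)\tag{10}$$

*at every history, then for every initial state:*

*(a) $(Y_t)$ is a submartingale, and so has an almost sure limit $Y_\infty$;*

*(b) with probability at least $1-\epsilon$, $\ \sum_{t=m}^n(u_t-v(s_t)+\epsilon)\ge-\ell(n)$ for all $m\le n$;*

*(c) almost surely,*

$$\liminf_n\frac1n\sum_{t\le n}(u_t-v(s_t))\ge-\epsilon,\qquad\liminf_n\frac1n\sum_{t\le n}g_t\ge Y_\infty-2\epsilon.$$

*There is also a symmetric version, with other functions $\lambda_t$ and $Y_t$. In it, the reverse of (10) yields a supermartingale and the corresponding upper bounds.*

**Proof.** Take $\alpha$ from Lemma 1 and a large number $k_0$. Put

$$\lambda(k)=k^{-1-\alpha},\qquad\bar k_t=k_0+t^{1-\alpha/3},\qquad\xi_t=\theta\big(u_t-v(s_t)+\epsilon\big)\in[-1,2].$$

Note that $\xi_t=g_t-z(s_t)+\theta\epsilon$. Define a counter by $k_1=k_0$ and

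$$k_{t+1}=\min\big\{\bar k_{t+1},\,\max\{k_0,\,k_t+\xi_t\}\big\},$$

and let $\lambda_t=\lambda(k_t)$. Then $|k_{t+1}-k_t|\le2$ and

$$\xi_t-2\cdot\mathbf 1\{k_t\ge\bar k_t-2\}\ \le\ k_{t+1}-k_t\ \le\ \xi_t+\mathbf 1\{k_t\le k_0+1\}.\tag{11}$$

Let $\Lambda(s,k)=z_{\lambda(k)}(s)-k^{-\alpha}/\alpha$. Lemma 1 gives $\partial_k\Lambda(s,k)=\lambda(k)(1+O(k^{-\alpha^2}))$. Hence, for large $k_0$,

$$\Lambda(s,k_{t+1})-\Lambda(s,k_t)\ge\lambda_t(k_{t+1}-k_t)-\theta\epsilon\lambda_t/4\quad\text{for all }s.$$

From (10), again for large $k_0$,

$$\mathbb E\big[z_{\lambda_t}(s_{t+1})-z_{\lambda_t}(s_t)\mid h_t\big]\ge-\frac{\lambda_t}{1-\lambda_t}\mathbb E\big[g_t-z_{\lambda_t}(s_t)\mid h_t\big]\ge-\lambda_t\mathbb E[\xi_t\mid h_t]+\frac{3\theta\epsilon\lambda_t}4 .$$

Combining these inequalities with the first part of (11), we get

$$\mathbb E\big[\Lambda(s_{t+1},k_{t+1})-\Lambda(s_t,k_t)\mid h_t\big]\ge\theta\epsilon\lambda_t/2-2\lambda(\bar k_t-2).$$

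Since $(1-\alpha/3)(1+\alpha)>1$, the series $\sum_t\lambda(\bar k_t-2)$ converges. Its sum tends to zero as $k_0\to\infty$. Set

$$Y_t=\Lambda(s_t,k_t)-2\sum_{j\ge t}\lambda(\bar k_j-2).$$

For large $k_0$ the required bounds on $\lambda_t$ and $Y_t$ hold, and

$$\mathbb E[Y_{t+1}-Y_t\mid h_t]\ge\theta\epsilon\lambda_t/2.$$

This proves (a) and gives $\mathbb E\sum_t\lambda_t\le6/(\theta\epsilon)$.

Let $R$ be the number of stages with $k_t\le k_0+1$. Then $\mathbb ER\le R_0:=6/(\theta\epsilon\lambda(k_0+1))$. The second part of (11) gives

$$\sum_{t=m}^n\xi_t\ge k_{n+1}-k_m-R\ge-n^{1-\alpha/3}-R.$$

Markov's inequality proves (b), with $\ell(n)=(n^{1-\alpha/3}+R_0/\epsilon)/\theta$. Since $R<\infty$ almost surely, the first part of (c) follows too. The second part follows from $g_t=z(s_t)+\theta(u_t-v(s_t))$.

For the symmetric version, apply the same argument to $1-g$, $1-z_\lambda$, $1-u$ and $1-v$. $\Box$

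Lemma 4 provides two kinds of strategies.

- Against any given strategies of the others, player $i$ can ensure (10) by a one-stage best reply. We call this *defending*.
- The others can ensure the reverse of (10), whatever player $i$ does, by choosing minimisers in (2). We call this *punishing* player $i$.

**Proof of Theorem 1.** (a) Since $N=2$, the minimax theorem allows player 1 to ensure (10) against all strategies of player 2 at once. By Lemma 4(a), $\mathbb Ez(s_\tau)\ge z(s_1)-2\epsilon$ for bounded stopping times. Apply Lemma 3 with $T=1$ and $y_t=v(s_t)$. It gives

$$U(V_1)\ge z(s_1)-7\Theta\epsilon$$

for $\beta\ge\beta_0$, where $\beta_0$ does not depend on the strategy of player 2. Punishing gives the symmetric upper bound. As $U^{-1}$ is Lipschitz and $\epsilon$ is arbitrary, (a) follows.

(b) Let player 1 use $\sigma_1^*$ from Definition 1, and let player 2 use minimisers in the Shapley equation. The right-hand side of (3), applied to the process $w_\beta(s_t)$, does not exceed that process. Monotone iteration therefore gives a utility process with $V_1\le w_\beta(s_1)$. By (a), $w_\beta\ge v-\epsilon$ for $\beta\ge\beta_0$. The other bound is symmetric.

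(c) Under the strategy of player 1 constructed in (a), Lemma 4 gives, almost surely,

$$U\Big(\liminf_n\frac1n\sum_{t\le n}u_t\Big)\ge\liminf_tz(s_t)-\Theta\epsilon\ge Y_\infty-(1+\Theta)\epsilon .$$

Moreover $\mathbb EY_\infty\ge z(s_1)-\epsilon$. Punishing gives the symmetric bound for $\limsup$. $\Box$

### 8.3. Appendix C

Let $\kappa$ be the first stage at which $s_t\in S^*$. Put $\Psi_i=\limsup_t\psi_i(s_t,x_t)$, and let

$$G_i^\beta=(1-\beta)\sum_{t<\kappa}\beta^{t-1}g_i(s_t,a_t)+\mathbf 1\{\kappa<\infty\}\,\beta^{\kappa-1}d_i(s_\kappa)$$

be the realised discounted payoff in $\Gamma^*$. The next lemma says that on plays avoiding $S^*$, some player prefers to deviate.

**Lemma 5.** *There is $\eta>0$ with the following property. For every initial state and profile, there are a partition $F_1,\dots,F_N$ of $\{\kappa=\infty\}$ into events and a sequence $\beta_k\to1$ such that*

$$\lim_k\mathbb E\big[(\Psi_i-G_i^{\beta_k})\mathbf 1_{F_i}\big]\ge\eta\,\mathbb P(F_i)\quad\text{for all }i.$$

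**Proof.** Since $S$ is finite, there is $\epsilon_0>0$ such that no state outside $S^*$ is $\epsilon_0$-stable. Put $\eta=\theta\epsilon_0/(2\Theta)$.

Split $\{\kappa=\infty\}$ into finitely many events according to two objects: the set $C$ of states visited infinitely often, and the vector $\bar\psi\in(\eta\mathbb Z)^N$ with $\bar\psi_i-\eta\le\Psi_i<\bar\psi_i$. Fix one such event $B$ of positive probability. Then $C\cap S^*=\emptyset$. Define the compact set

$$\mathbb K=\big\{(s,x)\in C\times X:\ q(C|s,x)=1,\ \ \psi_i(s,x)\le\bar\psi_i\text{ for all }i\big\}.$$

*Step 1: the states of $C$ communicate through $\mathbb K$.* By the conditional Borel–Cantelli lemma, almost every play in $B$ satisfies

$$\sum_tq(S\setminus C\mid s_t,x_t)<\infty,\tag{12}$$

and also $\sum_t\mathbf 1\{s_t=s\}\,x_t(a)=\infty$ for each pair $(s,a)$ that occurs infinitely often. In particular, all limit points of $(s_t,x_t)$ belong to $\mathbb K$.

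Fix such a play, using only transitions of positive probability. Suppose that $(s,a,s')$ occurs infinitely often. By compactness, there is $x\in X$ such that

$$\sum_t\mathbf 1\{s_t=s,\ x_t\in O\}\,x_t(a)=\infty$$

for every neighbourhood $O$ of $x$. Then $(s,x)$ is a limit point of $(s_t,x_t)$, so $\psi_i(s,x)<\bar\psi_i$ for all $i$.

Put $x_j'=(1-\zeta)x_j+\zeta\delta_{a_j}$ for each player $j$, where $\zeta>0$ is small. Let $a'$ be in the support of $x'$. Each $a_j'$ either equals $a_j$ or has positive probability under $x_j$. Hence $x_t(a')$ is at least a fixed positive multiple of $x_t(a)$ whenever $x_t$ is close to $x$. It follows that $\sum_t\mathbf 1\{s_t=s\}\,x_t(a')=\infty$, and (12) forces $q(C|s,a')=1$.

Thus $(s,x')\in\mathbb K$ for small $\zeta$, and $q(s'|s,x')>0$. The transitions occurring infinitely often make $C$ strongly connected. So there is a finite set $\mathbb K_0\subset\mathbb K$, containing a pair for every state of $C$, whose transitions make $C$ strongly connected.

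*Step 2: an invariant measure.* Call a probability measure $\nu$ on $\mathbb K$ *invariant* if

$$\nu(\{s'\}\times X)=\int q(s'|s,x)\,d\nu\quad\text{for all }s'.$$

Let $\nu_\beta$ be the conditional expectation, given $B$, of $(1-\beta)\sum_t\beta^{t-1}\delta_{(s_t,x_t)}$. Choose $\beta_k\to1$ along which these measures converge weakly for all the events $B$ simultaneously.

By Step 1, the limit $\nu$ is carried by $\mathbb K$. Discounted averages of bounded martingale differences tend to zero in $L^2$, so their conditional expectations given $B$ tend to zero. Apply this to $\mathbf 1\{s_{t+1}=s'\}-q(s'|s_t,x_t)$ and to $g_i(s_t,a_t)-g_i(s_t,x_t)$. We find that $\nu$ is invariant and

$$\mathbb E[G_i^{\beta_k}\mid B]\to\int g_i\,d\nu.$$

*Step 3: for some $i$, $\int g_i\,d\nu\le\bar\psi_i-2\eta$.* Suppose not. By Carathéodory's theorem, we may replace $\nu$ by a finitely supported invariant measure on $\mathbb K$ with the same integrals of the $g_i$. Choosing uniformly among the pairs of $\mathbb K_0$ at each state gives an irreducible chain, and hence an invariant measure with support $\mathbb K_0$. Mixing the two, we obtain an invariant measure $\nu'$ whose finite support contains $\mathbb K_0$, with

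$$\int g_i\,d\nu'>\bar\psi_i-2\eta\quad\text{for all }i.$$

On successive visits to $s\in C$, let the players use the mixed actions $x$ in the support of $\nu'(\cdot|s)$ in a deterministic order, with limiting frequencies $\nu'(x|s)$. By the strong law for martingale differences, every limit point of the empirical distribution of states is stationary for the matrix $\sum_x\nu'(x|s)q(s'|s,x)$. This matrix is irreducible. Hence the empirical distribution of $(s_t,x_t)$ converges almost surely to $\nu'$, and the average utilities converge to $c_i=\int u_i\,d\nu'$.

On $\mathbb K$ we have $z_i(s)\le\bar\psi_i$, by (6). Since $z\mapsto z-\theta U_i^{-1}(z)$ is non-decreasing,

$$\bar\psi_i-2\eta<\int g_i\,d\nu'\le\bar\psi_i-\theta U_i^{-1}(\bar\psi_i)+\theta c_i.$$

Therefore $\bar\psi_i\le U_i(c_i)+2\eta\Theta/\theta=U_i(c_i)+\epsilon_0$. So the states of $C$ are $\epsilon_0$-stable, which is a contradiction.

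Finally, put $B$ into $F_i$ for one player $i$ given by Step 3, and assign null events arbitrarily. Since $\Psi_i\ge\bar\psi_i-\eta$ on $B$, the lemma follows. $\Box$

### 8.4. Appendix D

**Proof of Lemma 2** (after [2]). Let $\mathcal H$ be the countable set of stopped histories. Fix one deviation for each player. Let $P$, $P_i$ and $P_{ij}$ be the laws when nobody, only $i$, and both $i$ and $j\neq i$ deviate.

The probability of a history factorises over the players and the transitions, so $P_i(h)P_j(h)=P(h)P_{ij}(h)$. By the Cauchy–Schwarz inequality,

$$\sum_{h\in\mathcal H}\min\{P_i(h),P_j(h)\}\le\sum_{h\in\mathcal H}\sqrt{P(h)P_{ij}(h)}\le\sqrt\delta.$$

For a randomised rule $b:\mathcal H\to\Delta(\{1,\dots,N\})$, put

$$\Phi(b,(P_i))=\sum_i\sum_{h\in\mathcal H}P_i(h)(1-b_i(h)).$$

Selecting a player with the largest $P_i(h)$ gives $\Phi\le N^2\sqrt\delta$.

The rules form a compact convex set, on which $\Phi$ is affine and continuous. By Kuhn's theorem, the tuples $(P_i)$ form a convex set, and $\Phi$ is affine in them. The minimax theorem gives one rule $b$ with $\Phi\le N^2\sqrt\delta$ for all deviations. Let $j(h)$ maximise $b_j(h)$. If $j(h)\ne i$, then $1-b_i(h)\ge1/2$, and the bound follows. $\Box$

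An *opening* consists of a profile, possibly with a mediator, a stopping time $\tau_1$ bounded by some $T$, and a verdict $j(h_{\tau_1})\in\{0,1,\dots,N\}$. The verdict $0$ is allowed only if $s_{\tau_1}\in S^*$. Put

$$\Pi_i=\begin{cases}d_i(s_{\tau_1})&\text{if }j=0,\\ z_i(s_{\tau_1})&\text{if }j=i,\\ 1&\text{otherwise.}\end{cases}$$

We speak of an *$\epsilon$-opening for* $\gamma\in[0,1]^N$ if, for each $i$:

- (O1) $\mathbb P(j\ne0)\le\epsilon$ and $\mathbb E\,\Pi_i\ge\gamma_i-\epsilon$ when nobody deviates;
- (O2) $\mathbb E\,\Pi_i\le\gamma_i+\epsilon$ under every unilateral deviation of player $i$.

**Lemma 6.** *If an $\epsilon$-opening for $\gamma$ exists at $s_1$ for every $\epsilon>0$, then $(U_i^{-1}(\gamma_i))_i$ is a uniform correlated equilibrium payoff at $s_1$. If the openings use no mediator, it is a uniform equilibrium payoff.*

**Proof.** Fix $\epsilon\in(0,1/2)$ and an $\epsilon$-opening.

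*The profile.* For each $s\in S^*$, choose a profile $\sigma^s$ starting at $s$ with two properties. First, the average utility vector converges almost surely to a constant $c'$ with $\|c'-c(s)\|\le\epsilon$. Second, at every history of positive probability,

$$z_i(s_t)\le\psi_i(s_t,x_t)\le d_i(s)+\epsilon\quad\text{for all }i.\tag{13}$$

Let $\delta=(\epsilon/(2N^2))^2$. By Egorov's theorem, there is a sublinear $\ell_0$ such that, under each $\sigma^s$, with probability at least $1-\delta$,

$$\Big|\sum_{t\le n}\big(u_i(s_t,a_t)-c_i'\big)\Big|\le\ell_0(n)\quad\text{for all }n\text{ and }i.\tag{14}$$

An *alarm* sounds at the stage following the first violation of (14) or the first use of an action to which $\sigma^s$ gives probability zero. Lemma 2 then selects a player. Under any unilateral deviation, the probability that the alarm sounds and an innocent player is selected is at most $\epsilon$.

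The players follow the opening until $\tau_1$, after which the mediator is inactive.

- If $j\ne0$, player $j$ is punished.
- If $j=0$, they start $\sigma^{s_{\tau_1}}$. If its alarm sounds, the selected player is punished.

Punishments use Lemma 4 with accuracy $\epsilon$, started afresh. The punished player is assigned an arbitrary strategy. Let $\tau_2\le\infty$ be the stage at which punishment begins. For a player $i$ and $t\ge\tau_1$, define

$$y_t=\begin{cases}c_i(s_{\tau_1})&\text{if }t<\tau_2,\\ v_i(s_t)&\text{if }t\ge\tau_2\text{ and }i\text{ is punished},\\ 1&\text{otherwise.}\end{cases}$$

Note that $U_i(y_{\tau_1})=\Pi_i$.

*The lower bound.* Without deviations, $\mathbb P(\tau_2<\infty)\le2\epsilon$. Hence $\mathbb E\,U_i(y_\tau)\ge\gamma_i-3\epsilon$ for bounded $\tau\ge T$. On $\{\tau_2=\infty\}$, (14) gives the inequalities in Lemma 3(b) with the function $2\ell_0$. Applying that lemma with $2\epsilon$, we get

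$$U_i(V_1)\ge\gamma_i-13\Theta\epsilon$$

for all $\beta$ close to one.

*The upper bound.* Let player $i$ use any strategy. Split a time interval at $\tau_2$, and use (14) before $\tau_2$ and Lemma 4 after it. If another player is punished, use $u_i\le1=y_t$ instead. With probability at least $1-\epsilon$, we obtain

$$\sum_{t=m}^n\big(u_i(s_t,a_t)-y_t-\epsilon\big)\le2\ell_0(n)+1+\ell(n)\quad\text{for all }T\le m\le n,$$

where $\ell$ comes from Lemma 4.

Let $\tau\ge T$ be a bounded stopping time. The supermartingale in Lemma 4 gives $\mathbb E\,U_i(y_\tau)\le\mathbb E\,U_i(y_{\tau\wedge\tau_2})+2\epsilon$. Allowing for a wrong selection after the alarm, we get

$$\mathbb E\,U_i(y_\tau)\le\mathbb E\,\Pi_i+3\epsilon+\mathbb E\Big[\big(z_i(s_{\tau_2})-d_i(s_{\tau_1})\big)\mathbf 1\{\tau_1<\tau_2\le\tau\}\Big].$$

The last expectation is at most $\epsilon$, as two cases show.

- If player $i$ has used only actions of positive probability since $\tau_1$, then the history from $\tau_1$ to $\tau_2$ has positive probability under $\sigma^{s_{\tau_1}}$. So (13) applies at $\tau_2$.
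- Otherwise, he uses an action of probability zero at a stage $t$ with $\tau_1\le t<\tau\wedge\tau_2$. This event is determined by $h_t$ and his own action, and it forces $\tau_2=t+1\le\tau$. Given this information, the expectation of $z_i(s_{t+1})$ is at most $\psi_i(s_t,x_t)\le d_i(s_{\tau_1})+\epsilon$.

By (O2), $\mathbb E\,U_i(y_\tau)\le\gamma_i+5\epsilon$. Lemma 3 now gives $U_i(V_1)\le\gamma_i+10\Theta\epsilon$ for $\beta\ge\beta_0$, where $\beta_0$ does not depend on the deviation. Since $\epsilon$ is arbitrary, the proof is complete. $\Box$

**Proof of Theorem 2.** Let $\sigma$ satisfy Definition 2 in $\Gamma^*$ for $\gamma$, with accuracy $\zeta$. The two games have the same transitions before $\kappa$, so we also regard $\sigma$ as a profile in $\Gamma$.

Suppose that player $i$ starts defending, with accuracy $\epsilon$, after a history of $\Gamma^*$ that ends in a state $s$. By Lemma 4(c) and $d_i\ge z_i$, the quantity $\liminf_{\beta\to1}G_i^\beta$ is at least $Y_\kappa-2\epsilon$, also when $\kappa=\infty$. Optional stopping gives

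$$\mathbb E\Big[\liminf_{\beta\to1}G_i^\beta\ \Big|\ \text{this history}\Big]\ge z_i(s)-3\epsilon.\tag{15}$$

*Step 1: $\mathbb P_\sigma(\kappa=\infty)\le2N\zeta/\eta$.* Take $F_i$ and $(\beta_k)$ from Lemma 5. Let $\Xi=\Psi_i$ on $F_i$ and $\Xi=2$ elsewhere. Fix $\epsilon<1/2$. By martingale convergence, there is $m$ such that $\Xi_m=\mathbb E_\sigma[\Xi\mid h_m]$ satisfies $|\Xi_m-\Xi|<\epsilon$ with probability at least $1-\epsilon$. Put

$$\rho=\inf\{t\ge m:\ t<\kappa,\ \psi_i(s_t,x_t)\ge\Xi_m-\epsilon\}.$$

On $\{|\Xi_m-\Xi|<\epsilon\}$, the time $\rho$ is finite exactly on $F_i$, and there $\psi_i(s_\rho,x_\rho)\ge\Psi_i-2\epsilon$.

Let player $i$ follow $\sigma_i$ before $\rho$, choose an action attaining $\psi_i$ at $\rho$, and then defend. By (15) and Fatou's lemma, the lower limit of his gain along $(\beta_k)$ is at least

$$\liminf_k\mathbb E_\sigma\big[(\psi_i(s_\rho,x_\rho)-G_i^{\beta_k})\mathbf 1\{\rho<\infty\}\big]-3\epsilon\ \ge\ \eta\,\mathbb P_\sigma(F_i)-7\epsilon.$$

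This gain is at most $2\zeta$. Letting $\epsilon\to0$ and summing over $i$ proves the claim.

*Step 2: the opening.* Choose $T$ with $\mathbb P_\sigma(\kappa>T)\le\delta:=3N\zeta/\eta$. Put $\tau_1=\kappa\wedge T$. The verdict is $0$ if $\kappa\le T$. Otherwise it is the player selected by Lemma 2, applied to the stopping time equal to $T$ on $\{\kappa>T\}$ and to $\infty$ elsewhere.

Since $G_i^\beta\to d_i(s_\kappa)$ on $\{\kappa\le T\}$, we have $\mathbb E_\sigma\Pi_i\ge\gamma_i-\zeta-\delta$.

In $\Gamma^*$, player $i$ may use any strategy $\sigma_i'$ before stage $T$ and then defend. By (15), with $\epsilon\to0$,

$$\mathbb E_{\sigma_i',\sigma_{-i}}\big[d_i(s_\kappa)\mathbf 1\{\kappa\le T\}+z_i(s_T)\mathbf 1\{\kappa>T\}\big]\le\gamma_i+\zeta.$$

Hence $\mathbb E_{\sigma_i',\sigma_{-i}}\Pi_i\le\gamma_i+\zeta+2N^2\sqrt\delta$. The constant $\eta$ does not depend on $\zeta$, so all these errors vanish as $\zeta\to0$. Lemma 6 completes the proof. $\Box$

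**Proof of Theorem 4.** Fix $\epsilon\in(0,1)$ with $5\epsilon<\eta$. For each player take $\lambda_{i,t}$ and $Y_{i,t}$ from Lemma 4. At $h_t$, let $x_t$ be a Nash equilibrium of the one-shot game with payoffs

$$\lambda_{i,t}\,g_i(s_t,a)+(1-\lambda_{i,t})\,qz_{i,\lambda_{i,t}}(s_t,a).$$

Probabilities and expectations below refer to this profile.

An equilibrium payoff is at least the min-max value, so (10) holds for every player. The one-shot payoff differs from $qz_i(s_t,a)$ by at most $\epsilon$, and every action used is a best reply. Therefore

$$\psi_i(s_t,x_t)\le\mathbb E[Y_{i,t+1}\mid h_t,a_{i,t}]+3\epsilon.\tag{16}$$

Since $(Y_{i,t})$ is a bounded submartingale, $\mathbb E[Y_{i,t+1}\mid h_t]\to Y_{i,\infty}$ almost surely. Averaging (16) over $a_{i,t}$ and using Lemma 4(c), we find that on $\{\kappa=\infty\}$, almost surely,

$$\Psi_i\le Y_{i,\infty}+3\epsilon\le\liminf_{\beta\to1}G_i^\beta+5\epsilon.$$

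Lemma 5 and Fatou's lemma give $\eta\,\mathbb P(F_i)\le5\epsilon\,\mathbb P(F_i)$ for every $i$. Hence $\kappa<\infty$ almost surely. Put $\gamma_i^\epsilon=\mathbb E\,d_i(s_\kappa)$, and choose $T$ with $\mathbb P(\kappa>T)\le\epsilon$.

The mediator draws recommendations from $x_t$. The opening ends at $\kappa\wedge T$, or at the stage following a disobedience if that comes first. The verdict is a disobedient player if there is one. Otherwise it is $0$ when $\kappa\le T$, and player 1 when $\kappa>T$. Condition (O1) holds for $\gamma^\epsilon$.

For (O2), it suffices by Kuhn's theorem to consider a pure deviation of player $i$. Along the obedient play, let $\rho$ be the first stage before $\kappa\wedge T$ at which this deviation disobeys, with $\rho=\infty$ if there is none. The event $\{\rho=t\}$ is determined by $h_t$ and his recommendation $a_{i,t}$.

The recommendations are independent given $h_t$. So disobeying at stage $t$ yields an expected value of $\Pi_i$ of at most $\psi_i(s_t,x_t)$. For $t<\kappa$, inequality (16), optional stopping and $Y_{i,\kappa}\le d_i(s_\kappa)+\epsilon$ give

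$$\psi_i(s_t,x_t)\le\mathbb E[d_i(s_\kappa)\mid h_t,a_{i,t}]+4\epsilon.$$

The expected value of $\Pi_i$ under the deviation is therefore at most

$$\mathbb E\big[\psi_i(s_\rho,x_\rho)\mathbf 1\{\rho<\infty\}+d_i(s_\kappa)\mathbf 1\{\rho=\infty\}\big]+\mathbb P(\kappa>T)\le\gamma_i^\epsilon+5\epsilon.$$

We have constructed a $5\epsilon$-opening for $\gamma^\epsilon$. Any limit point of $\gamma^\epsilon$ as $\epsilon\to0$ satisfies the hypothesis of Lemma 6. $\Box$
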